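\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Exact Worst-Case Analysis of Stopping Active Learning\\ based on Stabilizing Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stabilizing predictions (SP) method ends active learning once Cohen's Kappa between successive models has reached a threshold $T$ for $k$ iterations in a row.
Bloodgood and Grothendieck proved that one such iteration changes F-measure by at most $\frac{4(1-T)}{T}$, and by at most $\frac{4(1-T)}{(p+1)T}$ if the positive conjunction of the two models has precision $p$.
This paper replaces these bounds by optimal ones and extends them to the whole window of $k$ iterations.
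Suppose the first and last models both label a fraction $r$ of the stop set positive, and put $\delta=(1-r)\big(1-(\frac{T}{2-T})^k\big)$.
For $k=1$ and every $T$, and for an explicit range of longer windows ($k\le 35$ when $T=0.99$), the largest possible change in $F_\beta$ is exactly $\frac{(1+\beta^2)\delta}{1+\beta^2\delta}$.
Given $p$, the largest possible change in F-measure is exactly $\frac{2\delta}{(1+p-p\delta)(1+p+\delta-p\delta)}$, under a condition that always holds for $k=1$ and that holds for $p\le 0.95$ in the standard setting $T=0.99$, $k=3$.
For one iteration this improves the earlier bound by a factor of at least $\frac{1+p}{1-r}$.
When $r$ is unrestricted, the worst case is determined for all $T$, $k$ and $p$.
An optimal bound for several categories and a finite-sample guarantee for unseen examples are also proved.
\end{abstract}

\section{Introduction}

{\em Active learning} (AL) lowers annotation cost by letting the learner choose which examples are labeled.
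How much is saved depends on when annotation ends, and stopping methods have been built on margins \citep{schohn2000}, on model confidence \citep{vlachos2008} and on generalization bounds \citep{ishibashi2020}.
The {\em stabilizing predictions} (SP) method of \citet{bloodgood2009} needs only the predictions of successive models on unlabeled data.
It stops when their Kappa agreement stays above a threshold $T$ for several iterations.

The theoretical support for SP is due to \citet{bloodgood2013}.
Their main theorem says that if two models have Kappa agreement above $T>0$, then their F-measures against truth differ by at most $\frac{4(1-T)}{T}$.
They tightened this to $\frac{4(1-T)}{(p+1)T}$ when a fraction $p$ of the examples that both models call positive are truly positive, and they raised the question of whether better bounds exist.
We know of no later improvement in terms of Kappa.

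Several works are closely related.
\citet{altschuler2019} estimate the change in F-measure by treating the newer model as correct.
For a fixed pair of prediction vectors, \citet{fernandez2026} compute the exact range of the difference in F-measure once the disagreements have been labeled, and \citet{verma2026} uses exact label-free envelopes on the loss of Dice score (F-measure) to select updates of a segmentation.
It is classical that the Jaccard distance is a metric \citep{levandowsky1971,kosub2016}, and relaxed triangle inequalities are known for the Dice and Tversky indexes \citep{gragera2018}.
As Section~\ref{spSummary} explains, the Jaccard triangle inequality already lowers $\frac{4(1-T)}{T}$ to $\frac{4(1-T)}{4-3T}$, so we treat that value as a baseline.

The current paper finds the worst case that the SP test itself permits.
The results go beyond the earlier bounds and the baseline in three ways.
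First, the correct dependence on precision is $(1+p)^{-2}$ to first order in $1-T$, in place of $(1+p)^{-1}$.
Second, the chance correction in Kappa, which the earlier argument discards, is worth a further factor $1-r$, where $r$ is the observable fraction of examples that both models call positive.
Third, the bounds cover the whole window of iterations that SP inspects, for which adding up single-iteration bounds is not optimal.
As an illustration, for one iteration with $T=0.99$, $p=0.9$ and $r=1/2$, the earlier bound is $0.0213$ and the true worst case is $0.0055$.

Section~\ref{spSummary} reviews SP and fixes notation.
Section~\ref{analysis} contains the analysis, whose main results are Theorems~\ref{thm:main}, \ref{thm:precision} and~\ref{thm:all}.
Section~\ref{conclusions} concludes.

\section{The Stabilizing Predictions Stopping Method} \label{spSummary}

SP applies each learned model to an unlabeled {\em stop set} $S$.
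We identify a binary model with the set of examples in $S$ that it calls positive, and we write $Y$ for the unknown set of truly positive examples.
Examples may carry positive weights. We write $|X|$ for the total weight of $X$, and $n=|S|$.
An ordinary stop set has unit weights, and rational weights can be converted to unit weights by scaling and duplicating examples.

\begin{table}[ht]
\centering
\begin{tabular}{cccc} \hline
      & \multicolumn{2}{c}{$B$} & \\ \cline{2-3}
$A$   & $+$   & $-$   & Total \\ \hline
$+$   & $a$   & $b$   & $a+b$ \\
$-$   & $c$   & $d$   & $c+d$ \\ \hline
Total & $a+c$ & $b+d$ & $n$ \\ \hline
\end{tabular}
\caption{\label{t:counts} Counts for an earlier model $A$ and a later model $B$.}
\end{table}

Kappa \citep{cohen1960} is $K=(p_o-p_e)/(1-p_e)$.
Here $p_o$ is the proportion of examples on which two models agree, and $p_e$ is the sum, over categories, of the product of the proportions that the two models assign to the category.
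With the counts of Table~\ref{t:counts},
\begin{equation} \label{KDef}
K(A,B)=\frac{2(ad-bc)}{(a+b)(b+d)+(a+c)(c+d)}=\frac{2(ad-bc)}{2(ad-bc)+n(b+c)}.
\end{equation}
Throughout, $0<T<1$ and $k\ge1$.
A {\em window} of models $A_0,\dots,A_k$ is {\em $T$-stable} if $K(A_{j-1},A_j)\ge T$ for $j=1,\dots,k$.
In the form analyzed by \citet{bloodgood2013}, SP stops at such a window, with $T=0.99$ and $k=3$.\footnote{They require $K>T$. The extremal examples below either satisfy this or depend continuously on $T$, so the distinction does not affect the optimality of any bound.}
Positive Kappa forces $a,d>0$, so the models of a $T$-stable window and their complements are nonempty.

For $\beta>0$ let $w=\beta^2/(1+\beta^2)$.
The performance of a model, and its change over a window, are
\[
F_\beta(A)=\frac{|A\cap Y|}{w|Y|+(1-w)|A|},\qquad \Delta F_\beta=F_\beta(A_k)-F_\beta(A_0).
\]
F-measure is the case $\beta=1$, for which we omit the subscript.
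We also use the Jaccard index $J(A,B)=|A\cap B|/|A\cup B|$ and the abbreviations
\[
s=\frac{T}{2-T},\qquad \phi_\beta(x)=\frac{x}{1-w+wx}=\frac{(1+\beta^2)x}{1+\beta^2x}.
\]
The function $\phi_\beta$ is increasing and concave on $[0,1]$, with $\phi_\beta(0)=0$ and $\phi_\beta(1)=1$.

The baseline is obtained as follows.
Lemma~3.1 of \citet{bloodgood2013} states that $\frac{2a}{2a+b+c}\ge K$ when $K\ge0$, so $K\ge T$ gives $J(A,B)\ge s$.
Since $1-J$ is a metric and $F(A)=\phi_1(J(A,Y))$, one iteration changes F-measure by at most $\phi_1(1-s)=\frac{4(1-T)}{4-3T}$.

\section{Analysis} \label{analysis}

Section~\ref{predictions} bounds how far the predictions can move during a stable window.
Section~\ref{bounds} turns this into optimal bounds on the change in performance.
Section~\ref{long} treats arbitrary thresholds and window lengths, and Section~\ref{extensions} treats several categories and unseen examples.

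\subsection{Relationship between Kappa agreement and change in predictions} \label{predictions}

Kappa constrains the positive and the negative predictions together.
The first Lemma strengthens the lemma of Bloodgood and Grothendieck by a factor that accounts for the negative predictions.

\begin{lemma} \label{lem:product}
Suppose $K=K(A,B)>0$. Then
\[
J(A,B)\,J(S\setminus A,S\setminus B)\ge\frac{K}{2-K},
\]
with equality if one of $A,B$ contains the other.
\end{lemma}
\begin{proof}
The left side is
\[
\frac{ad}{(a+b+c)(b+c+d)}=\frac{ad}{ad+n(b+c)}.
\]
By Equation~\ref{KDef}, the right side is the last expression with $ad$ replaced by $ad-bc\in(0,ad]$.
That expression is nondecreasing in $ad$, and $bc=0$ for nested sets.
\end{proof}

Next we follow a chain of sets with large Jaccard indexes.
The {\em profile} of a chain $A_0,\dots,A_k$ is the point
\[
(u,v)=\left(\frac{|A_0|}{|A_0\cup A_k|},\ \frac{|A_k|}{|A_0\cup A_k|}\right).
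\]
A point {\em dominates} another if it is at least as large in both coordinates.

\begin{lemma} \label{lem:chain}
Suppose $A_0,\dots,A_k$ are nonempty and $J(A_{j-1},A_j)\ge s_j>0$ for each $j$.
Then their profile dominates a convex combination of the points
\[
(u_I,v_I)=\Big(\prod_{j\in I}s_j,\ \prod_{j\notin I}s_j\Big),\qquad I\subseteq\{1,\dots,k\}.
\]
\end{lemma}
\begin{proof}
Let $(u_j,v_j)$ be the profile of the pair $A_{j-1},A_j$, and let $U_j=A_0\cup\dots\cup A_j$.
Since $A_{j-1}\subseteq U_{j-1}$,
\[
\frac{|U_j|}{|U_{j-1}|}=1+\frac{|A_j\setminus U_{j-1}|}{|U_{j-1}|}\le1+\frac{|A_j\setminus A_{j-1}|}{|A_{j-1}|}=\frac1{u_j}.
\]
Hence $u\ge|A_0|/|U_k|\ge\prod_ju_j$. Reversing the chain gives $v\ge\prod_jv_j$.

We have $u_j,v_j\le1$ and $u_j+v_j=1+J(A_{j-1},A_j)\ge1+s_j$.
So $u_j=\lambda_js_j+(1-\lambda_j)$ for some $\lambda_j\in[0,1]$, and then $v_j\ge\lambda_j+(1-\lambda_j)s_j$.
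Form a random set $I$ by including each $j$ independently with probability $\lambda_j$.
Then $\prod_ju_j=\mathbb{E}\,u_I$ and $\prod_jv_j\ge\mathbb{E}\,v_I$.
\end{proof}

From now on, the counts $a,b,c,d$ of a window are those of the pair $(A_0,A_k)$.
For $0\le r<1$ define
\begin{equation} \label{params}
\delta=(1-r)(1-s^k),\qquad \eps=\frac{\delta}{1-\delta},\qquad \theta=1-\frac{1-s^{k-1}}{s^k}.
\end{equation}
We will assume $a\ge rn$. One may take $r=a/n$, which is known without any labels, or $r=0$, which assumes nothing.
We will also assume $\theta\ge0$, that is, $s^k+s^{k-1}\ge1$.
This holds for every $T$ when $k=1$ (where $\theta=1$), for $T\ge0.861$ when $k=3$, and for $k\le35$ when $T=0.99$.

\begin{lemma} \label{lem:window}
Suppose $\theta\ge0$. Then every $T$-stable window with $a\ge rn$ satisfies $a>0$ and
\[
c+\theta b\le\eps a,\qquad b+\theta c\le\eps a.
\]
\end{lemma}
\begin{proof}
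Since $\eps$ decreases with $r$ and $a\le|A_0|<n$, we may take $r=a/n$.
Let $s_j=J(A_{j-1},A_j)$, and let $s_j'$ be the Jaccard index of the complements.
Put $\sigma=\prod_js_j$ and $\sigma'=\prod_js_j'$.
Lemma~\ref{lem:product} gives $s_js_j'\ge s$. In particular $s_j,s_j'\ge s$ and $\sigma\ge\sigma\sigma'\ge s^k$.
Note also that $0\le\theta\le s^{k-1}$. Write $e=c+\theta b$.

{\em Positive predictions.}
The affine function
\[
L(u,v)=u+v-1-\sigma\big(v+\theta(1-v)\big)
\]
is nondecreasing in both variables.
Since $u_Iv_I=\sigma$,
\[
L(u_I,v_I)=(1-v_I)\big(u_I+(1-\theta)\sigma-1\big).
\]
If $I=\{1,\dots,k\}$, the first factor is zero.
Otherwise $u_I\ge s^{k-1}$, while $(1-\theta)\sigma\ge(1-\theta)s^k=1-s^{k-1}$, so both factors are nonnegative.
By Lemma~\ref{lem:chain}, $L\ge0$ at the profile $\big(\frac{a+b}{a+b+c},\frac{a+c}{a+b+c}\big)$.
Multiplying by $a+b+c$ gives
\begin{equation} \label{posSide}
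a\ge\sigma(a+e).
\end{equation}
As $a+e\ge|A_k|>0$, this shows that $a>0$.

{\em Negative predictions.}
Apply Lemma~\ref{lem:chain} to the complements and the numbers $s_j'$, and call the resulting points $(u_I',v_I')$.
The affine function $L'(u,v)=v-\theta(1-u)-\sigma'$ is nondecreasing in both variables, and
\[
L'(u_I',v_I')=(1-u_I')(v_I'-\theta).
\]
If $I$ is empty, the first factor is zero. Otherwise $v_I'\ge s^{k-1}\ge\theta$.
So $L'\ge0$ at the profile $\big(\frac{c+d}{n-a},\frac{b+d}{n-a}\big)$ of the complements, which means that
\begin{equation} \label{negSide}
n-a-e\ge\sigma'(n-a).
\end{equation}

Multiplying Inequalities~\ref{posSide} and~\ref{negSide} and dividing by $an$, we obtain
\[
1-r-r\,\frac ea\ \ge\ s^k(1-r)\Big(1+\frac ea\Big).
\]
Since $r+s^k(1-r)=1-\delta$, this says that $(1-\delta)e/a\le\delta$, which is the first claimed inequality.
The second follows by reversing the window.
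\end{proof}

\subsection{Relationship between Kappa agreement and change in performance over a window} \label{bounds}

Lemmas~\ref{lem:pair} and~\ref{lem:pairPrecision} below compare a single pair of models under unknown labels.
They are of the same general kind as the bounds of \citet{fernandez2026} and \citet{verma2026}, and we prove them in the forms that we need.
The first uses the complement of the similarity coefficient of \citet{braun1932},
\[
\gamma(A,B)=1-\frac{|A\cap B|}{\max(|A|,|B|)}=\max\Big(\frac{b}{a+b},\frac{c}{a+c}\Big).
\]

\begin{lemma} \label{lem:pair}
Suppose $A$ and $B$ are nonempty. Then $|F_\beta(B)-F_\beta(A)|\le\phi_\beta(\gamma(A,B))$ for every $Y$.
\end{lemma}
\begin{proof}
By symmetry it is enough to bound $\Delta=F_\beta(B)-F_\beta(A)$ from above.
Let $D_A$ and $D_B$ be the denominators of $F_\beta(A)$ and $F_\beta(B)$, and let $c_1=|(B\setminus A)\cap Y|$.
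Then $c_1\le c$, $c_1\le|Y|$ and $|B\cap Y|-|A\cap Y|\le c_1$.

If $b\le c$, then $D_A\le D_B$, so
\[
\Delta\le\frac{c_1}{D_B}\le\frac{c_1}{wc_1+(1-w)|B|}\le\phi_\beta\Big(\frac c{|B|}\Big).
\]
If $b>c$, then $F_\beta(B)\le1$ gives
\[
\Delta\cdot D_A=F_\beta(B)(D_A-D_B)+|B\cap Y|-|A\cap Y|\le(1-w)(b-c)+c_1\le(1-w)b+wc_1.
\]
Therefore $\Delta\le\frac{(1-w)b+wc_1}{(1-w)|A|+wc_1}$.
This fraction is nondecreasing in $c_1$ because $b\le|A|$.
Raising $c_1$ to $b$ gives $\Delta\le\phi_\beta(b/|A|)$.
\end{proof}

\begin{theorem} \label{thm:main}
Let $\delta$ and $\theta$ be as in Equation~\ref{params}, and suppose $\theta\ge0$.
Then for every $T$-stable window with $a\ge rn$, every truth $Y$ and every $\beta>0$,
\[
|\Delta F_\beta|\le\frac{(1+\beta^2)\delta}{1+\beta^2\delta}.
\]
The bound is attained for every $r\in(0,1)$, and it is approached when $r=0$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:window} gives $b,c\le\eps a$, so $\gamma(A_0,A_k)\le\eps/(1+\eps)=\delta$.
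The bound follows from Lemma~\ref{lem:pair}.

For $0<r<1$, take $n=1$ and nested sets $A_0\subset\dots\subset A_k$ with
\begin{equation} \label{nested}
|A_j|=\frac{r}{r+(1-r)s^j}.
\end{equation}
For each consecutive pair, the product in Lemma~\ref{lem:product} is $\frac{|A_{j-1}|}{|A_j|}\cdot\frac{1-|A_j|}{1-|A_{j-1}|}=s$, so Kappa is exactly $T$.
This window has $a=r$, $b=0$ and $c=\eps a$.
For $Y=A_k\setminus A_0$ we get $F_\beta(A_0)=0$ and $F_\beta(A_k)=\phi_\beta(\delta)$.
Letting $r\to0$ settles the case $r=0$.
\end{proof}

In this extremal example the first model is wrong about every example that it calls positive.
Following \citet{bloodgood2013}, we now take into account the precision $p=|A\cap B\cap Y|/|A\cap B|$ of the {\em positive conjunction} $A\cap B$.
For $x,y\ge0$ let
\begin{equation} \label{HDef}
H_p(x,y)=1-\frac{1-p}{1+p+2y}-\frac{2p}{1+p+x+y}.
\end{equation}
This function is concave, and it is nondecreasing in each variable.

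\begin{lemma} \label{lem:pairPrecision}
Suppose $a>0$ and $A\cap B$ has precision $p$.
Then $F(B)-F(A)\le H_p(b/a,c/a)$.
Equality holds when $Y$ consists of $B\setminus A$ and a fraction $p$ of $A\cap B$.
\end{lemma}
\begin{proof}
Scale the weights so that $a=1$, $b=x$ and $c=y$.
Adding an example of $B\setminus A$ to $Y$ cannot lower $F(B)$ or raise $F(A)$.
The same is true of removing an example of $A\setminus B$ from $Y$.
Neither change affects $p$, so we may assume that $Y$ contains $B\setminus A$ and misses $A\setminus B$.
With $z=|Y\setminus(A\cup B)|$ and $q=1+p+y+z$,
\[
F(B)-F(A)=\frac{2(p+y)}{q+y}-\frac{2p}{q+x}.
\]
Since $q\ge p$ and $q-2p\ge y$,
\[
(p+y)(q+x)^2-p(q+y)^2\ \ge\ (p+y)q^2-p(q+y)^2=y\big(q(q-2p)-py\big)\ge0.
\]
So the derivative of $F(B)-F(A)$ in $z$ is nonpositive. At $z=0$ the difference equals $H_p(x,y)$.
\end{proof}

For $p=1$ this bound is $\frac{b+c}{2a+b+c}$, the quantity that \citet{altschuler2019} use as their estimate.
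For a window, $p$ will always denote the precision of $A_0\cap A_k$.

\begin{theorem} \label{thm:precision}
Let $\delta$, $\eps$ and $\theta$ be as in Equation~\ref{params}, and suppose $\theta\ge0$. For $p\in[0,1]$ let
\[
G_p(\eps)=\frac{2\eps(1+\eps)}{(1+p+\eps)(1+p+2\eps)}=\frac{2\delta}{(1+p-p\delta)(1+p+\delta-p\delta)}.
\]
Let $W$ be the supremum of $|\Delta F|$ over all $T$-stable windows with $a\ge rn$ and all truths for which $A_0\cap A_k$ has precision $p$.
If
\begin{equation} \label{condition}
(1-\theta)\,p\,(1+p+2\eps)^2\le\theta\,(1-p)(1+p+\eps)^2,
\end{equation}
then $W=G_p(\eps)$, and the supremum is attained when $r>0$.
Whether or not Inequality~\ref{condition} holds,
\[
G_p(\eps)\le W\le\frac{2}{1+\theta}\,G_p(\eps).
\]
\end{theorem}
\begin{proof}
Direct calculation gives $G_p(\eps)=H_p(0,\eps)$.
Take the window of Equation~\ref{nested}, and let $Y$ consist of $A_k\setminus A_0$ and a fraction $p$ of $A_0$.
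Then $\Delta F=G_p(\eps)$ by Lemma~\ref{lem:pairPrecision}.
Hence $W\ge G_p(\eps)$ for $r>0$, and also for $r=0$ by taking a limit.

For the upper bounds it is enough to bound $\Delta F$ from above, since the window can be reversed.
Put $x=b/a$ and $y=c/a$.
By Lemmas~\ref{lem:window} and~\ref{lem:pairPrecision},
\[
\Delta F\le H_p(x,y),\qquad y+\theta x\le\eps,\qquad x+\theta y\le\eps.
\]
The partial derivatives of $H_p$ at $(0,\eps)$ are
\[
h_x=\frac{2p}{(1+p+\eps)^2},\qquad h_y=h_x+\frac{2(1-p)}{(1+p+2\eps)^2},
\]
and Inequality~\ref{condition} says exactly that $h_x\le\theta h_y$.
In that case concavity gives
\[
H_p(x,y)\le G_p(\eps)+h_xx+h_y(y-\eps)\le G_p(\eps)+(h_x-\theta h_y)x\le G_p(\eps).
\]

In general, adding the two constraints gives $x+y\le\frac{2\eps}{1+\theta}$.
By Equation~\ref{HDef},
\[
H_p(x,y)\le H_p(0,x+y)\le G_p\Big(\frac{2\eps}{1+\theta}\Big).
\]
Finally,
\begin{equation} \label{ratio}
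\frac{G_p(t)}{t}=\frac{2}{1+p+t}\cdot\frac{1+t}{1+p+2t}
\end{equation}
is a product of positive nonincreasing functions of $t>0$, because $p\le1$.
Since $\frac2{1+\theta}\ge1$, it follows that $G_p\big(\frac{2\eps}{1+\theta}\big)\le\frac2{1+\theta}G_p(\eps)$.
\end{proof}

For a single iteration there is no side condition, so the question raised by \citet{bloodgood2013} about their worst-case bounds has the following complete answer.

\begin{corollary} \label{cor:one}
Suppose two models have Kappa agreement at least $T$.
Suppose their positive conjunction has precision $p$ and covers at least a fraction $r$ of the stop set.
Then, with $\eps=\frac{2(1-r)(1-T)}{T+2r(1-T)}$,
\[
|\Delta F|\le G_p(\eps)\le\frac{1-r}{1+p}\cdot\frac{4(1-T)}{(p+1)T}.
\]
The first bound is best possible for all $T\in(0,1)$, $p\in[0,1]$ and $r\in[0,1)$.
\end{corollary}
\begin{proof}
For $k=1$ we have $\theta=1$, so Inequality~\ref{condition} holds, and Equation~\ref{params} gives the stated $\eps$.
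By Equation~\ref{ratio}, $G_p(\eps)\le2\eps/(1+p)^2$. Also $\eps\le2(1-r)(1-T)/T$.
\end{proof}

For $r=0$ the optimal bound reads
\[
|\Delta F|\le\frac{4(1-T)(2-T)}{(2-T+pT)(4-3T+pT)}.
\]
It equals the baseline at $p=0$. At $p=1$ it equals $1-T$, where the earlier bound was $2(1-T)/T$.

In the standard setting $T=0.99$, $k=3$, we have $\theta>0.958$ and $\eps<0.062$.
The ratio of the two squares in Inequality~\ref{condition} is then at most $(1+\eps)^2<1.13$.
Since $0.042\cdot0.95\cdot1.13<0.958\cdot0.05$, Theorem~\ref{thm:precision} is exact for all $r$ and all $p\le0.95$.
For larger $p$ it determines the worst case to within a factor $1.022$.
Table~\ref{t:values} lists some values.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|ccc|} \hline
 & \multicolumn{3}{c|}{$k=1$} & \multicolumn{3}{c|}{$k=3$} \\
$p$ & Earlier & $r=0$ & $r=1/2$ & Earlier & $r=0$ & $r=1/2$ \\ \hline
0    & 0.0404 & 0.0388 & 0.0196 & 0.1212 & 0.1101 & 0.0566 \\
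0.50 & 0.0269 & 0.0176 & 0.0088 & 0.0808 & 0.0518 & 0.0259 \\
0.90 & 0.0213 & 0.0111 & 0.0055 & 0.0638 & 0.0331 & 0.0163 \\
0.95 & 0.0207 & 0.0105 & 0.0052 & 0.0622 & 0.0315 & 0.0155 \\ \hline
\end{tabular}
\caption{\label{t:values} The exact worst-case $|\Delta F|$ at $T=0.99$, to four decimal places.
The columns marked ``Earlier'' show $k$ times the bound of \citet{bloodgood2013}; for $k=3$ this sum assumes precision $p$ for each consecutive pair.}
\end{table}

\subsection{Arbitrary thresholds and window lengths} \label{long}

When $r$ is unrestricted, the worst case can be found without assuming $\theta\ge0$ or Inequality~\ref{condition}.
The reason is that Lemma~\ref{lem:chain} has a converse.
Let $P$ be the polygonal path through the points $(s^i,s^{k-i})$, $i=0,\dots,k$.
Let $R$ be the set of points of $[0,1]^2$ that satisfy $u+v\ge1$ and dominate some point of $P$.

\begin{lemma} \label{lem:region}
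The closure of the set of profiles of $T$-stable windows $A_0,\dots,A_k$ is $R$.
\end{lemma}
\begin{proof}
The vertices of $P$ lie on the convex curve $v=s^k/u$.
So $P$ is the graph of a convex function on $[s^k,1]$, and every convex combination of its vertices dominates a point of $P$.
Every profile has $u+v\ge1$.
Lemmas~\ref{lem:product} and~\ref{lem:chain}, with $s_j=s$, now place the profile of every $T$-stable window in the closed set $R$.

Conversely, let $(u,v)\in R$.
It dominates a point $(s^iu',s^{k-1-i}v')$ with $0\le i<k$, $u',v'\in[s,1]$ and $u'+v'=1+s$.
Define the intervals
\[
A_j=\big[0,\ \min(1,us^{-j})\big]\quad(j\le i),\qquad
A_j=\big[1-\min(1,vs^{j-k}),\ 1\big]\quad(j>i).
\]
Regard the pieces into which their endpoints cut $[0,1]$ as examples, weighted by length.
Since $u+v\ge1$, the profile is $(u,v)$.
The intervals $A_i$ and $A_{i+1}$ have lengths at least $u'$ and $v'$, so their Jaccard index is at least $u'+v'-1=s$.
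Every other consecutive pair is nested, with Jaccard index at least $s$.

Add an example of arbitrarily small weight that all the models call positive.
All consecutive Jaccard indexes then exceed $s$.
Next add an example that all the models call negative.
As its weight grows, Equation~\ref{KDef} shows that each Kappa tends to $2J/(1+J)>T$, a limit noted by \citet{hripcsak2005}.
This gives $T$-stable windows with profiles arbitrarily close to $(u,v)$.
\end{proof}

\begin{theorem} \label{thm:all}
Let $T\in(0,1)$ and $k\ge1$ be arbitrary, and put $\ell_i=s^i+s^{k-i}-1$.
\begin{enumerate}
\item[(i)] The supremum of $|\Delta F_\beta|$ over all $T$-stable windows and all truths is $\phi_\beta(\min(1,g))$, where
\[
g=\max_{0\le i\le k}\frac{1-s^i}{s^{k-i}}.
\]
\item[(ii)] Suppose $A_0\cap A_k$ is required to be nonempty with precision $p$.
If some $\ell_i\le0$, the supremum of $|\Delta F|$ is $1$.
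Otherwise it is the maximum of $H_p$ on the polygonal path through the points
\[
\Big(\frac{1-s^{k-i}}{\ell_i},\ \frac{1-s^i}{\ell_i}\Big),\qquad i=0,\dots,k.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) In terms of the profile, $\gamma(A_0,A_k)=\max\big(\frac{1-v}u,\frac{1-u}v\big)$.
The inequalities $u+gv\ge1$ and $v+gu\ge1$ hold at the vertices of $P$, and hence on $R$.
So $\gamma(A_0,A_k)\le\min(1,g)$, and Lemma~\ref{lem:pair} gives the upper bound.
If $i$ attains the maximum defining $g$, then $(u,v)=\big(s^i,\max(s^{k-i},1-s^i)\big)$ lies in $R$ and has $\frac{1-u}v=\min(1,g)$.
For any window, the truth $Y=A_k\setminus A_0$ gives $\Delta F_\beta=\phi_\beta\big(\frac{1-u}v\big)$.
Lemma~\ref{lem:region} completes the proof.

(ii) In terms of the profile, $x=b/a=\frac{1-v}{u+v-1}$ and $y=c/a=\frac{1-u}{u+v-1}$.
The equality case of Lemma~\ref{lem:pairPrecision} can be arranged in any window with $a>0$ by splitting an example into two.
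By that Lemma, Lemma~\ref{lem:region} and reversal of windows, the required supremum is the supremum of $H_p(x,y)$ over the points of $R$ with $u+v>1$.

If $\ell_i\le0$, then $0<i<k$, and $(s^i,v)\in R$ for all $v\in(1-s^i,1]$.
As $v$ decreases to $1-s^i$, we have $y\to\infty$ and $H_p\to1$.
If every $\ell_i$ is positive, then $P\subseteq R$ and $u+v>1$ throughout $R$.
Both $x$ and $y$ are nonincreasing in $u$ and in $v$, so the maximum is attained on $P$.
The map $(u,v)\mapsto(x,y)$ is projective with positive denominator on $P$, so it carries $P$ onto the stated path.
\end{proof}

At $T=0.99$, part (i) gives a bound below $1$ for all $k\le69$, whereas repeated use of the Jaccard triangle inequality gives nothing once $k\ge51$.
For $p=1$, part (ii) gives $\frac{1-\ell}{1+\ell}$ with $\ell=\ell_{\lfloor k/2\rfloor}$, provided $\ell>0$.
At $T=0.99$ and $k=3$ this is $0.0304$, while $G_1(\eps)$ with $r=0$ is $0.0300$.
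So Inequality~\ref{condition} cannot simply be dropped from Theorem~\ref{thm:precision}.

\subsection{Several categories and unseen examples} \label{extensions}

Tasks such as named entity tagging have a null category and several categories of interest.
Identify a model, and likewise the truth, with the set of pairs (example, category) that it assigns, leaving out the null category.
Then $F_\beta$ as defined above is micro-averaged $F_\beta$, and Lemma~\ref{lem:pair} applies unchanged.
Stability is defined using Kappa over all the categories.

\begin{theorem} \label{thm:multi}
Suppose there are at least two non-null categories.
Then the supremum of the micro-averaged $|\Delta F_\beta|$ over all $T$-stable windows and all truths is $\phi_\beta\big(\min(1,2k(1-T))\big)$.
\end{theorem}
\begin{proof}
Let $A$ and $B$ be consecutive models. Both are nonempty, since a constant model has $p_o=p_e$.
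The null category alone gives $p_e\ge(1-|A|/n)(1-|B|/n)$, so $n(1-p_e)\le|A|+|B|$.
The examples on which the models disagree therefore have weight
\[
n(1-K)(1-p_e)\le2(1-T)\max(|A|,|B|).
\]
This weight is at least $\max(|A\setminus B|,|B\setminus A|)$, so $\gamma(A,B)\le2(1-T)$.

It is known that $\gamma$ is a metric (see \citealp{horadam2014}); here is a proof of the triangle inequality.
Take nonempty $A,B,C$ with $|A|\ge|C|$.
If $|B|\le|A|$, then $\gamma(A,C)=\frac{|A\setminus C|}{|A|}\le\frac{|A\setminus B|}{|A|}+\frac{|B\setminus C|}{|B|}$.
If $|B|>|A|$, then $\gamma(A,C)\le1-\frac{|A\cap C|}{|B|}\le\frac{|B\setminus A|}{|B|}+\frac{|B\setminus C|}{|B|}$.
Both sums are at most $\gamma(A,B)+\gamma(B,C)$.
Hence $\gamma(A_0,A_k)\le\min(1,2k(1-T))$, and Lemma~\ref{lem:pair} gives the upper bound.

For the lower bound, fix $0<f<2(1-T)$ with $kf\le1$.
Let the first model assign category $1$ to a block of weight $1$ and the null category to everything else.
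Each later model moves a further weight $f$ of the block to category $2$.
At each step $n(1-p_o)=f$, and $n(1-p_e)\to2$ as the null weight grows, so Kappa tends to $1-f/2>T$.
Let the truth be category $2$ on the moved examples and null elsewhere.
Then $\Delta F_\beta=\phi_\beta(kf)$, and $kf$ can be taken arbitrarily close to $\min(1,2k(1-T))$.
\end{proof}

The bounds so far concern performance on the stop set.
\citet{bloodgood2013} observed that such bounds carry over to the population as $n\to\infty$.
In the binary case, Lemma~\ref{lem:pair} and a standard concentration argument give a guarantee for finite $n$.

\begin{theorem} \label{thm:population}
Let $M_0,\dots,M_N$ be the binary models that AL would produce if it were not stopped.
Let the stop set be an i.i.d.\ sample from the population, independent of these models.
Suppose $\theta\ge0$, fix $\eta\in(0,1)$, and put $\Lambda=\ln(2N/\eta)$.
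With probability at least $1-\eta$, for every $T$-stable window $M_{t-k},\dots,M_t$, the population $F_\beta$ values of $M_{t-k}$ and $M_t$ differ by at most
\[
\phi_\beta\Big(\min\Big(1,\ \delta+\sqrt{2\delta\Lambda/a}+2\Lambda/a\Big)\Big),
\]
where $a$ is the count for that window and $\delta$ is computed with $r=a/n$.
\end{theorem}
\begin{proof}
Condition on the models and fix $t$.
We may assume that $M_{t-k}$ and $M_t$ each predict positive with nonzero probability, since otherwise the window is almost surely not stable.
Let $\mu$ be the population probability that $M_{t-k}$ predicts negative given that $M_t$ predicts positive.
Given $m=a+c>0$, the count $c$ is binomial with parameters $m$ and $\mu$.
The Chernoff bound $\Pr[c/m<\mu-\xi]\le\exp(-m\xi^2/(2\mu))$ \citep[Theorem~4.5]{mitzenmacher2005} shows that, except with probability $\eta/(2N)$, we have $\mu-\sqrt{2\mu\Lambda/m}\le c/m$.
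Solving this quadratic inequality in $\sqrt\mu$ gives
\[
\mu\le\frac cm+\sqrt{\frac{2\Lambda}{m}\cdot\frac cm}+\frac{2\Lambda}m.
\]
The same holds with the two models exchanged.
By a union bound, these at most $2N$ inequalities hold together with probability at least $1-\eta$.
For a $T$-stable window, Lemma~\ref{lem:window} gives $m\ge a>0$ and $c/m\le\delta$, and likewise with $b$ in place of $c$.
So the population value of $\gamma$ is at most $\delta+\sqrt{2\delta\Lambda/a}+2\Lambda/a$.
The proof of Lemma~\ref{lem:pair} is valid when $|\cdot|$ denotes population probability, and the claim follows.
\end{proof}

\section{Conclusions} \label{conclusions}

This paper determined how much performance can change while the SP test reports stability.
The analysis rests on two facts. Kappa bounds the product of the Jaccard indexes of the positive and the negative predictions, and the profile of a chain of similar sets is confined to an explicit polygon.

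For one iteration, the resulting bound is optimal for every threshold $T$, precision $p$ and positive rate $r$, and it is smaller than the bound of \citet{bloodgood2013} by a factor of at least $\frac{1+p}{1-r}$.
For longer windows, the bounds that use $r$ are optimal under the conditions of Theorems~\ref{thm:main} and~\ref{thm:precision}, and the bounds that do not use $r$ are optimal in all cases.
The exact dependence on $r$ outside those conditions remains open.
Like the earlier bounds, all of these compare models that have already been trained; a guarantee about further annotation would require assumptions on the learner.

\end{document}
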